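# On Optimal Harvesting with Finitely Many Harvests: The Guaranteed Fraction of the Relaxed Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unit price of a species falls as its population grows, the optimal harvesting income is in general attained only by a relaxed policy, which acts through infinitely many infinitesimal harvests. This paper determines the fraction of that income which can be guaranteed with at most $N$ harvests. The guarantee involves two numbers: a bound $\kappa$ on the squared drift-to-volatility ratio divided by twice the discount rate, and a lower bound $\lambda$ on the ratio of the initial price to the price at the target population size. The best constant is found for every $N$, $\kappa$ and $\lambda$. It equals $\lambda/(1+\kappa)$ for one harvest, and its distance from $1$ is asymptotic to $(2\kappa+\frac12\log\frac1\lambda)/N$. For each fixed model with a unique target size, the limit of $N$ times the lost income is also obtained in closed form.

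**Key Words.** Singular stochastic control, relaxed control, impulse control, sharp inequalities.

**AMS subject classification.** 93E20, 60J60.

## 1 Introduction

This paper asks how much of the income from a randomly fluctuating population is lost when the population may be harvested only $N$ times. The population size $X$ and the cumulative harvest $Z$ are related by
$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)-dZ(t),\qquad X(0-)=x_0>0, \tag{1.1}$$
where $W$ is a standard Brownian motion. With discount rate $r>0$ and extinction time $\tau$, the policy $Z$ earns
$$J(x_0,Z)=\mathbf E\left[\int_{[0,\tau]}e^{-rs}f(X(s-))\,dZ(s)\right]. \tag{1.2}$$
The price $f$ is nonincreasing, and a lump is sold entirely at the price that prevails before it is taken. When $f$ is strictly decreasing, it therefore pays to split every lump into smaller ones.

Alvarez [1] found the value $V$ of this problem and pointed out that it calls for a chattering policy. Song, Stockbridge and Zhu [14] constructed $\varepsilon$-optimal policies under regime switching, and Alvarez, Lungu and Øksendal [2] treated several species. Stockbridge and Zhu [15] introduced a relaxed model in which $V$ is attained. Their optimal policy sweeps the population down to a target size $b^*$ in zero time, selling each unit at its own price, and then reflects it at $b^*$.

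Lump harvests have mostly been studied under a fixed cost per intervention; see [7, 9] for recent solutions. Framstad [6] estimates the loss caused by a small fixed cost, and Alvarez and Virtanen [3] order the values of stopping, impulse and singular dividend problems. Limiting the number of interventions is also a standard way to approximate impulse control problems [12]. We know of no earlier bound on the fraction of $V$ available with $N$ harvests, even for a constant price, in which case (1.2) is the classical dividend problem.

The main purpose of this paper is to find the best such bound for the models of [15]. For example, if $b\le\theta\sigma$ and $x_0\le b^*$, then a single harvest earns at least the fraction $2r/(2r+\theta^2)$ of $V$, whatever the price function, and this fraction cannot be improved. Theorem 2.1 gives the sharp constant for every $N$ and also covers $x_0>b^*$. Theorem 2.2 gives the leading term of the loss in an individual model.

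The initial sweep, taken alone, is a static problem of approximating a monotone function from below by a step function. Random price levels are a familiar tool for that problem [4]. Jin and Li [8, Lemma A.2] bound the normalized error of $j$ steps by $1/(2j)$ and evaluate the worst case for one step. The square-root rule for placing many steps is classical; see [11], and [13] for a recent account. We also borrow Madow's systematic sampling [10]. The new work lies in the reflection phase, where harvests occur at random times and are discounted, and in the exact division of the $N$ harvests between the two phases.

### 1.1 Formulation of the Model with $N$ Harvests

Let $b$ and $\sigma>0$ be continuous on $(0,\infty)$, and put
$$Ag=\tfrac12\sigma^2g''+bg'.$$
For the unharvested diffusion, we assume that $\infty$ is a natural boundary and that $0$ is natural, exit or regular. The population is absorbed if it reaches $0$. The price $f:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing.

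A strict policy is an adapted, nondecreasing, càdlàg process $Z$ with $Z(0-)=0$ and $\Delta Z(t)\le X(t-)$, together with a weak solution of (1.1). Let $\mathcal A_N$ be the set of strict policies whose paths are piecewise constant with at most $N$ jumps, including any jump at time $0$. The object of study is
$$V_N(x_0)=\sup_{Z\in\mathcal A_N}J(x_0,Z).$$

## 2 The Relaxed Value and Main Results

Let $\psi$ be the increasing solution of $(A-r)\psi=0$ with $\psi(0)=0$. Then $\psi'>0$ on $(0,\infty)$. For $y\le a$, the expected discount factor for an unharvested passage from $y$ to $a$ is $\psi(y)/\psi(a)$; see [5, II.10].

Throughout, we impose the conditions of [15] with a positive target size. That is, there is $b^*>0$ such that

1. $f/\psi'\le c^*:=f(b^*)/\psi'(b^*)$ on $(0,\infty)$;
2. $f/\psi'$ is nonincreasing on $[b^*,\infty)$;
3. $f$ is continuously differentiable on $(b^*,\infty)$.

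By [15, Theorem 2.1], the value over all relaxed policies, which include the strict ones, is
$$V(x)=\begin{cases}c^*\psi(x),&0\le x\le b^*,\\[2pt] c^*\psi(b^*)+\int_{b^*}^x f(y)\,dy,&x>b^*.\end{cases}\tag{2.1}$$
We use only this formula and the inequality $V_N\le V$. Note that $V'\ge f$, and that $V(b^*)=f(b^*)\ell$, where $\ell:=\psi(b^*)/\psi'(b^*)$.

For $\kappa>0$ and $0<\lambda\le1$, let $\mathcal M(\kappa,\lambda)$ be the class of all such models $(b,\sigma,f,x_0)$ with
$$b\le\sqrt{2r\kappa}\,\sigma\ \text{ on }(0,b^*],\qquad f(x_0)\ge\lambda f(b^*). \tag{2.2}$$
The second condition holds with $\lambda=1$ if $x_0\le b^*$ or if the price is constant.

The sharp constant is built from two objects. The first describes the reflection phase. Put $\gamma=1/(1+\kappa)$ and
$$\Phi(p,c)=\max_{0\le y\le1}\{\gamma p(1-y)+cy^\gamma\},\qquad 0<p\le1,\quad 0\le c\le1 .$$
This function is nondecreasing in both variables. It equals $c$ if $c\ge p$, and $\gamma p+(1-\gamma)p(c/p)^{1+1/\kappa}$ otherwise. Define an increasing sequence in $[0,1)$ by
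$$q_0=0,\qquad q_n=\Phi(1,q_{n-1})=\frac{1+\kappa\,q_{n-1}^{1+1/\kappa}}{1+\kappa}. \tag{2.3}$$

The second object describes the sweep. For $0<\rho<1$, let $P$ be the locally bounded solution of
$$P(s)=\lambda\quad(s\le0),\qquad \rho P(s)=\int_{s-1}^sP(t)\,dt\quad(s>0). \tag{2.4}$$
Then $P(0+)=\lambda/\rho$, and $\rho P'(s)=P(s)-P(s-1)$ for $s>0$, $s\neq1$. Hence $P$ is continuous and strictly increasing on $(0,\infty)$. It is unbounded because $\rho<1$. Explicitly,
$$P(s)=\lambda+\lambda\,\frac{1-\rho}{\rho}\sum_{0\le k<s}\frac{(k-s)^k}{\rho^k\,k!}\,e^{(s-k)/\rho}.$$
Put $T=\inf\{s>0:P(s)\ge1\}$. Given $N\ge1$, call $\rho$ *feasible* if
$$T\le N-1\qquad\text{and}\qquad\int_{T-1}^{T}\Phi\big(P(s),\,q_{N-1-\lceil s\rceil}\big)\,ds\ge\rho. \tag{2.5}$$
Let $R_N(\kappa,\lambda)$ be the supremum of the feasible $\rho$. The integrand lies between $\gamma\lambda$ and $q_N$, and $T=0$ exactly when $\rho\le\lambda$. Thus $\gamma\lambda\le R_N\le q_N$.

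**Theorem 2.1.** *For all $N\ge1$, $\kappa>0$ and $0<\lambda\le1$,*
$$\inf_{\mathcal M(\kappa,\lambda)}\frac{V_N(x_0)}{V(x_0)}=R_N(\kappa,\lambda). \tag{2.6}$$
*Moreover:*

*(a) $R_1(\kappa,\lambda)=\lambda/(1+\kappa)$, and*
$$R_N(\kappa,1)=q_N\ge\frac{N+1}{N+1+2\kappa}.$$
*For $\lambda=1$, the infimum is unchanged if it is restricted to constant prices and to $x_0\le b^*$.*

*(b) With $K=2\kappa+\frac12\log(1/\lambda)$,*
$$R_N(\kappa,\lambda)\ge e^{-K/(N-1)}\quad(N\ge2),\qquad \lim_{N\to\infty}N\big(1-R_N(\kappa,\lambda)\big)=K .$$

For $\kappa=\lambda=1$, the sharp constants are $\frac12,\frac58,\frac{89}{128},\dots$. When $1/\kappa$ is an integer, (2.3) iterates the generating function of a critical Galton–Watson process, and the relation $1-q_N\sim2\kappa/N$ is Kolmogorov's estimate of its survival probability.

The second result concerns one fixed model and does not use (2.2). Put
$$\kappa^*=-\frac{\psi(b^*)\psi''(b^*)}{\psi'(b^*)^2}.$$
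For $y<b^*$ we have $c^*\psi'(y)\ge f(y)\ge f(b^*)=c^*\psi'(b^*)$, so $\kappa^*\ge0$.

**Theorem 2.2.** *Suppose that $b^*$ is the only maximizer of $f/\psi'$ on $(0,\infty)$. Then $N\big(V(x_0)-V_N(x_0)\big)\to C(x_0)$ as $N\to\infty$, where*
$$C(x_0)=\begin{cases}2\kappa^*V(x_0),&0<x_0\le b^*,\\[4pt] \displaystyle\left(\sqrt{2\kappa^*V(b^*)}+\int_{b^*}^{x_0}\sqrt{|f'(y)|/2}\;dy\right)^2,&x_0>b^*.\end{cases}$$

The loss therefore has exact order $1/N$ if and only if $\psi''(b^*)<0$ or $f(x_0)<f(b^*)$. If $f$ is differentiable at $b^*$ and $x_0\ge b^*$, then
$$C(x_0)=\frac12\left(\int_{b^*}^{x_0}\sqrt{|f'(y)|}\,dy+2\ell\sqrt{|f'(b^*)|}\right)^2 .$$
The optimal harvest occupation measure in [15] is Lebesgue measure on $[b^*,x_0]$ plus an atom of mass $\ell$ at $b^*$. The constant thus integrates $\sqrt{|f'|}$ against that measure, with the atom counted twice.

## 3 The Proof of Theorem 2.1

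We prove the guarantee first for $x_0\le b^*$ and then for $x_0>b^*$. We then construct nearly extremal models and estimate the constant. Two preliminary lemmas supply the lower and upper bounds on $V_N$ used in both theorems.

**Lemma 3.1.** *There are functions $0=v_0\le v_1\le\cdots$ on $[0,\infty)$ such that $v_n(0)=0$, $v_n\le V_n$ on $(0,\infty)$, and, for $n\ge1$, $x>0$ and $0\le y\le x$,*
$$v_n(x)\ge f(x)(x-y)+v_{n-1}(y),\qquad v_n(y)\ge\frac{\psi(y)}{\psi(x)}\,v_n(x). \tag{3.1}$$

*Proof.* Let $v_n(y_0)$ be the supremum of
$$\sum_{i=1}^m f(a_i)(a_i-y_i)\prod_{j=1}^i\frac{\psi(y_{j-1})}{\psi(a_j)}$$
over $m\le n$ and levels with $a_i>0$, $y_{i-1}\le a_i$ and $0\le y_i\le a_i$. Both inequalities in (3.1) follow from this definition.

Given such levels, consider the policy whose $i$th harvest waits for the population to reach $a_i$ and then reduces it to $(1-\varepsilon)y_i$. Since $(1-\varepsilon)y_i<a_{i+1}$, the harvests occur at distinct times. By the strong Markov property, the income tends to the displayed sum as $\varepsilon\downarrow0$. Hence $v_n\le V_n$. ∎

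Call a continuous function $U:[0,\infty)\to[0,\infty)$ a *supersolution* if $U'$ is locally absolutely continuous on $(0,\infty)$ apart from finitely many downward jumps, and $(A-r)U\le0$ almost everywhere.

**Lemma 3.2.** *Suppose that $U_0,\dots,U_N$ are supersolutions and*
$$U_n(x)\ge f(x)(x-y)+U_{n-1}(y),\qquad 0\le y<x,\quad 1\le n\le N. \tag{3.2}$$
*Then $V_N\le U_N$.*

*Proof.* Let $\tau_1,\dots,\tau_N$ be the successive jump times of $Z\in\mathcal A_N$. Terms with $\tau_i=\infty$ are taken to be zero. By the Itô–Tanaka formula, $e^{-rt}U_n(X(t))$ is a nonnegative local supermartingale from one harvest until the next harvest or extinction. Localization, Fatou's lemma and (3.2) give
$$\begin{aligned}\mathbf E\big[e^{-r\tau_i}U_{N-i}(X(\tau_i))\big]&\ge\mathbf E\big[e^{-r\tau_{i+1}}U_{N-i}(X(\tau_{i+1}-))\big]\\ &\ge\mathbf E\Big[e^{-r\tau_{i+1}}\Big(f(X(\tau_{i+1}-))\Delta Z(\tau_{i+1})+U_{N-i-1}(X(\tau_{i+1}))\Big)\Big].\end{aligned}$$
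For $i=0$, the left side is read as $U_N(x_0)$. Sum over $0\le i<N$ and use $U_0\ge0$. ∎

### 3.1 Case 1: $0<x_0\le b^*$

The drift condition enters only through the next lemma.

**Lemma 3.3.** *Assume (2.2). For every $p\in(0,1]$ and $c\in[0,1]$, there is $y\in[0,b^*]$ with*
$$p\,f(b^*)(b^*-y)+c\,V(y)\ge\Phi(p,c)\,V(b^*).$$

*Proof.* On $(0,b^*]$, the equation for $\psi$ gives
$$-\frac{\psi\psi''}{(\psi')^2}=\frac2{\sigma^2}\,\frac{\psi}{\psi'}\Big(b-r\frac{\psi}{\psi'}\Big)\le\frac{(b^+)^2}{2r\sigma^2}\le\kappa .$$
Hence $\psi^{1+\kappa}=\psi^{1/\gamma}$ is convex on $[0,b^*]$. It lies above its tangent at $b^*$, which means that
$$\left(\frac{\psi(y)}{\psi(b^*)}\right)^{1/\gamma}\ge1-\frac{b^*-y}{\gamma\ell},\qquad 0\le y\le b^*.$$
Taking $y=0$ shows that $\gamma\ell\le b^*$. So for $z\in[0,1]$, the point $y=b^*-\gamma\ell(1-z)$ lies in $[0,b^*]$. It satisfies $V(y)\ge z^\gamma V(b^*)$ and $f(b^*)(b^*-y)=\gamma(1-z)V(b^*)$. Choose $z$ to be the maximizer in the definition of $\Phi(p,c)$. ∎

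**Proposition 3.4.** *Under (2.2), $v_n\ge q_nV$ on $[0,b^*]$ for every $n\ge0$.*

*Proof.* The claim is trivial for $n=0$. If it holds for $n-1$, then the first inequality in (3.1) and Lemma 3.3 give $v_n(b^*)\ge\Phi(1,q_{n-1})V(b^*)=q_nV(b^*)$. The second inequality in (3.1) extends this to $[0,b^*]$. ∎

Since $q_N\ge R_N$, the guarantee holds when $x_0\le b^*$.

### 3.2 Case 2: $x_0>b^*$

Some of the harvests must now be spent on the sweep. We specify these by the prices at which they are made.

A *ladder* is a vector $\mathbf p$ of rungs $\lambda=p_0\le p_1\le\dots\le p_{N-1}<\infty$. For $t\ge\lambda$, let $\langle t\rangle_{\mathbf p}$ be the largest rung not exceeding $t$. It represents the price received for a unit that the relaxed policy sells at price $t$.

Let $Q$ be finite, nondecreasing and left-continuous on $(-1,N-1]$, with $Q=\lambda$ on $(-1,0]$. The *systematic ladder* of $Q$ is the random ladder $p_i=Q(i-u)$, where $u$ is uniform on $[0,1)$. Put $G(t)=\max\{s\le N-1:Q(s)\le t\}$. Then $\langle t\rangle_{\mathbf p}=Q(s)$, where $s$ is the point of $\mathbb Z-u$ in $(G(t)-1,G(t)]$. This point is uniformly distributed on that interval, so
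$$\mathbf E\langle t\rangle_{\mathbf p}=\int_{G(t)-1}^{G(t)}Q(s)\,ds. \tag{3.3}$$

**Proposition 3.5.** *Assume (2.2) and $x_0>b^*$. Then $V_N(x_0)\ge\rho V(x_0)$ for every feasible $\rho$.*

*Proof.* Scale the price so that $f(b^*)=1$, and let $\mathbf p$ be the systematic ladder of $P$. If $\lambda\le t\le\lambda/\rho$, then $\langle t\rangle_{\mathbf p}\ge\lambda\ge\rho t$. If $\lambda/\rho<t\le1$, then $G(t)>0$ and $P(G(t))=t$, because $T\le N-1$. In that case (2.4) and (3.3) give $\mathbf E\langle t\rangle_{\mathbf p}=\rho t$. Thus
$$\mathbf E\langle t\rangle_{\mathbf p}\ge\rho t,\qquad\lambda\le t\le1. \tag{3.4}$$

Fix $u$. Let $s$ be the point of $\mathbb Z-u$ in $(T-1,T]$, and put $n=\lceil s\rceil$. The rungs not exceeding $1$ are $p_0,\dots,p_n$, and $p_n=P(s)$. Define
$$a_i=\max\{x\in[b^*,x_0]:f(x)\ge p_i\}\quad(0\le i\le n),\qquad a_{n+1}=b^*.$$
Then $a_0=x_0$, and $\langle f(x)\rangle_{\mathbf p}=p_i\le f(a_i)$ for $x\in(a_{i+1},a_i]$.

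Let $y\in[0,b^*]$. Apply (3.1) along the levels $a_0,\dots,a_n,y$, and then Proposition 3.4, to obtain
$$v_N(x_0)\ge\int_{b^*}^{x_0}\langle f(x)\rangle_{\mathbf p}\,dx+P(s)(b^*-y)+q_{N-1-n}V(y).$$
By Lemma 3.3, $y$ can be chosen so that the last two terms add up to at least $\Phi(P(s),q_{N-1-\lceil s\rceil})V(b^*)$. Now average over $u$. By (3.4) and (2.5),
$$v_N(x_0)\ge\rho\int_{b^*}^{x_0}f(x)\,dx+\rho V(b^*)=\rho V(x_0).\qquad∎$$

### 3.3 Sharpness of the Constant

The nearly extremal models are geometric Brownian motions below the level $1$ and are almost motionless above it. We first analyze the static problem to which they reduce.

Let $g$ be a positive, continuous, nonincreasing function on $(0,\infty)$ with $g(x)=x^{\gamma-1}$ on $(0,1]$. Define $S_0=0$, $S_n(0)=0$ and
$$S_n(x)=\max_{0\le y\le x}\{g(x)(x-y)+S_{n-1}(y)\},\qquad x>0. \tag{3.5}$$
By induction, $S_n$ is continuous, and scaling gives
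$$S_n(x)=q_nx^\gamma/\gamma,\qquad0\le x\le1. \tag{3.6}$$

For a ladder $\mathbf p$, put
$$H(\mathbf p)=\gamma\int_0^1\langle x^{\gamma-1}\rangle_{\mathbf p}\,dx\in[0,1].$$
We claim that
$$H(\mathbf p)\le\Phi(p,q_{N-1-i})\qquad\text{whenever }p_i\le p\le1. \tag{3.7}$$
To see this, let $m=N-1-i$. Define $y_j\in(0,1]$ by $y_j^{\gamma-1}=\max(p_{i+j},1)$ for $1\le j\le m$, and put $y_{m+1}=0$. The integrand is at most $p$ on $(y_1,1]$ and at most $y_j^{\gamma-1}$ on $(y_{j+1},y_j]$. Hence $H(\mathbf p)\le\gamma p(1-y_1)+\gamma S_m(y_1)$, and (3.6) gives (3.7).

The next lemma shows that no random ladder does better than the construction in Proposition 3.5.

**Lemma 3.6.** *Let $0<\rho<1$. Suppose that a random ladder with finitely many values satisfies (3.4) and $\mathbf E H(\mathbf p)\ge\rho$. Then $\rho$ is feasible.*

*Proof.* *Step 1.* We reduce to a systematic ladder. Put
$$G(t)=\sum_{i=1}^{N-1}\Pr(p_i\le t),\qquad Q(s)=\min\{t\ge\lambda:G(t)\ge s\}.$$
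Then $Q(s)\le t$ if and only if $s\le G(t)$, so $G$ and $Q$ are related as in (3.3).

For $\lambda\le t'<t$, the event $\langle t\rangle_{\mathbf p}>t'$ says that some rung lies in $(t',t]$. Its probability is at most $\min\{1,G(t)-G(t')\}$. For the systematic ladder of $Q$, the event says that $\mathbb Z-u$ meets $(G(t'),G(t)]$, and its probability equals this bound. Passing to the systematic ladder therefore does not decrease $\mathbf E\langle t\rangle_{\mathbf p}$ for any $t\ge\lambda$. Both inequalities in the hypothesis are preserved, and we work with this ladder from now on.

*Step 2.* We show that $T\le N-1$ and that $Q\le P$ on $(-1,T)$. This is clear if $\lambda=1$, since then $T=0$. Otherwise put $s_1=G(1-)\le N-1$.

Let $0<s<s_1$, so that $Q(s)<1$. If $\lambda\le t<Q(s)$, then $G(t)<s$. By (3.3), (3.4) and the monotonicity of $Q$, we get $\rho t\le\int_{s-1}^sQ$. Therefore
$$\rho Q(s)\le\int_{s-1}^sQ(t)\,dt,$$
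an inequality which is also obvious when $Q(s)=\lambda$. Subtracting (2.4) gives $\rho(Q-P)^+(s)\le\int_0^s(Q-P)^+$. By Gronwall's inequality, $Q\le P$ on $(0,s_1)$.

Letting $t\uparrow1$ in (3.4) now gives
$$\rho\le\int_{s_1-1}^{s_1}Q\le\int_{s_1-1}^{s_1}P=\rho P(s_1+).$$
Thus $T\le s_1$, which proves both assertions.

*Step 3.* For almost every $u$, the set $\mathbb Z-u$ has a point $s$ in $(T-1,T)$, and $p_{\lceil s\rceil}=Q(s)\le P(s)\le1$. By (3.7), $H(\mathbf p)\le\Phi(P(s),q_{N-1-\lceil s\rceil})$. Averaging over $u$ gives (2.5). ∎

**Proposition 3.7.** *For every $\rho>R_N(\kappa,\lambda)$, some model in $\mathcal M(\kappa,\lambda)$ has $V_N(x_0)<\rho V(x_0)$.*

*Proof.* *Step 1.* We choose the price. Fix $R_N<\rho_1<\rho_2<\min(\rho,1)$. Take a grid $\lambda=t_0<\dots<t_k=1$ with $t_j/t_{j+1}\ge\rho_1/\rho_2$; if $\lambda=1$, take $k=0$. To each ladder assign the vector
$$\big(H(\mathbf p),\ \langle t_0\rangle_{\mathbf p}/t_0,\ \dots,\ \langle t_k\rangle_{\mathbf p}/t_k\big)\in[0,1]^{k+2}.$$
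No convex combination of these vectors lies in $(\rho_2,\infty)^{k+2}$. Otherwise the monotonicity of $\langle t\rangle_{\mathbf p}$ in $t$ and Lemma 3.6 would make $\rho_1$ feasible.

By the separating hyperplane theorem, there are nonnegative weights with sum $1$ for which the weighted average of the coordinates is at most $\rho_2$ for every ladder. A small perturbation gives positive weights $\omega,\omega_0,\dots,\omega_k$ with sum $1$ and
$$\sup_{\mathbf p}\Big(\omega H(\mathbf p)+\sum_j\omega_j\langle t_j\rangle_{\mathbf p}/t_j\Big)<\rho .$$

Let $g_0(x)=x^{\gamma-1}$ on $(0,1]$. To the right of $1$, let $g_0$ take the values $t_k,\dots,t_0$ on consecutive intervals, where the interval for $t_j$ has length $\omega_j/(\gamma\omega t_j)$. Let $x_0$ be the right end of the last interval, and put $g_0=\lambda$ on $[x_0,\infty)$. Since $\int_0^{x_0}g_0=1/(\gamma\omega)$, the last display says that
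$$\sup_{\mathbf p}\int_0^{x_0}\langle g_0(x)\rangle_{\mathbf p}\,dx<\rho\int_0^{x_0}g_0(x)\,dx .$$

Smooth each jump of $g_0$ from below on a short interval to its left. This gives a continuous nonincreasing $g\le g_0$ that is $C^1$ on $(1,\infty)$, equals $1$ on some interval $[1,1+\eta]$, and equals $\lambda$ on $[x_0,\infty)$. If the smoothing intervals are short enough, the strict inequality holds with $g$ in place of $g_0$.

By (3.5), $S_N(x_0)=\sum_{i<N}g(x_i)(x_i-x_{i+1})$ for some $x_0\ge x_1\ge\dots\ge x_N\ge0$, where terms with $x_i=0$ are omitted. Form the ladder with rungs $g(x_i)$, repeating the last rung if necessary. The sum is at most $\int_0^{x_0}\langle g\rangle_{\mathbf p}$ for this ladder. Consequently
$$S_N(x_0)<\rho\int_0^{x_0}g(x)\,dx. \tag{3.8}$$
The price is $f=\min(g,1)$, with $f(0)=1$.

*Step 2.* We choose the dynamics. Let $0<\varepsilon<\eta$. On $(0,1]$ put
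$$b(x)=\frac{2r}{\gamma}\,x,\qquad\sigma(x)=\sqrt{\frac{2r}{\gamma(1-\gamma)}}\;x .$$
On $[1+\varepsilon,\infty)$ put $b=0$ and $\sigma=\varepsilon$, and interpolate both coefficients linearly on $[1,1+\varepsilon]$. Both boundaries are natural, and $b\le\sqrt{2r\kappa}\,\sigma$ everywhere. We may take $\psi(x)=x^\gamma$ on $[0,1]$.

The function $\frac12\sigma^2\psi''=r\psi-b\psi'$ is negative on $(0,1]$ and positive on $[1+\varepsilon,\infty)$. At any zero in between, its derivative is $(r-b')\psi'>0$. It therefore has exactly one zero $b^*$, and $\psi'$ decreases before $b^*$ and increases after it. Since $f=1$ on $[0,1+\eta]$, conditions 1–3 hold and the model lies in $\mathcal M(\kappa,\lambda)$. Also $V(1)=c^*\ge1/\gamma$ and $V'\ge f$, so
$$V(x_0)\ge\int_0^{x_0}g(x)\,dx. \tag{3.9}$$

*Step 3.* We bound $V_N$ from above. For $n\ge1$ and $x\ge x_0$,
$$S_n(x)=\lambda x+\max_{0\le y\le x}\{S_{n-1}(y)-\lambda y\}.$$
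By induction, $S_n$ is affine with slope $\lambda$ on $[x_0,\infty)$.

Given $\delta>0$, we can therefore choose $\eta'>0$ and functions $\tilde S_0,\dots,\tilde S_N$, not depending on $\varepsilon$, with the following properties:

- $\tilde S_n=S_n$ on $[0,1]$, and $|\tilde S_n-S_n|\le\delta$ everywhere;
- $\tilde S_n$ is constant on $[1,1+\eta']$;
- $\tilde S_n$ is $C^2$ on $[1,\infty)$, with bounded second derivative there.

Put $U_n=\tilde S_n+2(n+1)\delta\ge\delta$. Since $f\le g$, (3.5) implies (3.2).

On $(0,1)$, the function $U_n$ is a multiple of $\psi$ plus a positive constant. At $1$, its derivative drops from $q_n$ to $0$, and on $(1,1+\eta')$ it is constant. Beyond $1+\eta'$, for all sufficiently small $\varepsilon<\eta'$,
$$(A-r)U_n\le\tfrac12\varepsilon^2\sup_{x>1}|\tilde S_n''(x)|-r\delta\le0 .$$
So each $U_n$ is a supersolution, and Lemma 3.2 yields
$$V_N\le S_N+(2N+3)\delta. \tag{3.10}$$
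For small $\delta$, the inequalities (3.8)–(3.10) give $V_N(x_0)<\rho V(x_0)$. ∎

Propositions 3.4, 3.5 and 3.7 prove (2.6). When $\lambda=1$, the price just constructed is constant. At the initial size $1<b^*$, we have $V_N(1)\le q_N/\gamma+(2N+3)\delta$ and $V(1)\ge1/\gamma$. This proves the last assertion of (a).

### 3.4 Estimates of the Constant

The identities $R_1=\gamma\lambda$ and $R_N(\kappa,1)=q_N$ follow from (2.5) with $T=0$.

Put $d_n=1-q_n$. By (2.3), $d_n=\varphi(d_{n-1})$, where $\varphi(0)=0$ and
$$\varphi'(d)=(1-d)^{1/\kappa}\le e^{-d/\kappa}\le\Big(1+\frac d{2\kappa}\Big)^{-2}.$$
Integration gives $1/d_n\ge1/d_{n-1}+1/(2\kappa)$. Since $1/d_1=1+1/\kappa$, the inequality in (a) follows. Moreover $\varphi(d)=d-d^2/(2\kappa)+O(d^3)$. Hence $1/d_n-1/d_{n-1}\to1/(2\kappa)$, and
$$n(1-q_n)\to2\kappa. \tag{3.11}$$

For $\theta>0$, we have $\int_{s-1}^se^{\theta t}dt=e^{\theta s}(1-e^{-\theta})/\theta$ and
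$$e^{-\theta/2}\le\frac{1-e^{-\theta}}{\theta}\le\frac1{1+\theta/2}.$$
The Gronwall comparison used in Lemma 3.6 therefore gives
$$\lambda\rho^{-2s}\le P(s)\le\lambda e^{2(s+1)(1-\rho)/\rho},\qquad s>-1 .$$
With $L=\log(1/\lambda)$, it follows that
$$\frac{\rho L}{2(1-\rho)}-1\le T\le\frac{L}{2\log(1/\rho)}. \tag{3.12}$$

Now let $N\ge2$, $\beta=K/(N-1)$ and $\rho=e^{-\beta}$. By (3.12), $\Delta:=N-1-T\ge2\kappa/\beta>0$. We check the integral condition in (2.5).

Suppose first that $\Delta\ge1$. Each index $m=N-1-\lceil s\rceil$ in the integral satisfies $m\ge1$ and $m+1\ge\Delta$. By (a), the integrand is at least $q_m\ge e^{-2\kappa/(m+1)}\ge\rho$.

Suppose next that $\Delta<1$. Then $T>0$ and $\int_{T-1}^TP=\rho$. The integrand is at least $q_1=\gamma$ on the initial subinterval of length $\Delta$, and it equals $\gamma P$ on the rest. The function $1-P$ is nonincreasing with mean $1-\rho$ on $(T-1,T)$, and $1-\rho\ge\beta\rho$. So the integral is at least
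$$\gamma\big(\rho+\Delta(1-\rho)\big)\ge\gamma\rho(1+2\kappa)\ge\rho .$$
In both cases $\rho$ is feasible, which proves the inequality in (b).

For the limit, choose feasible numbers $\rho_N\ge R_N-N^{-2}$, with corresponding values $T_N$, and put $n_N=N-\lfloor T_N\rfloor$. The integrand in (2.5) is at most $q_{n_N}$, so $\rho_N\le q_{n_N}$. Since $\rho_N\to1$, we have $n_N\to\infty$. From $N\ge n_N+T_N-1$, (3.11) and (3.12), we obtain
$$\liminf_{N\to\infty} N(1-\rho_N)\ge2\kappa+L/2=K .$$
The matching upper bound follows from the inequality in (b). This completes the proof of Theorem 2.1. ∎

Neither condition in (2.2) can be dropped. Indeed, $R_N\le q_N\le N/(1+\kappa)$, while (3.12) and $T\le N-1$ give $R_N\le2N/(2N+L)$.

## 4 The Proof of Theorem 2.2

A harvest from $x$ down to $y$ forfeits the amount
$$D(x,y)=V(x)-V(y)-f(x)(x-y)=\int_y^x\big(V'(z)-f(x)\big)\,dz .$$
The integrand is nonnegative, and $D$ does not decrease when the interval $[y,x]$ is enlarged. Define
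$$h(x)=\begin{cases}\sqrt{(-c^*\psi''(x))^+/2},&0<x\le b^*,\\[2pt] \sqrt{|f'(x)|/2},&x>b^*.\end{cases}$$
This function is continuous except possibly at $b^*$. It is integrable near $b^*$ by the Cauchy–Schwarz inequality. Condition 2 gives $f'\le f\psi''/\psi'$ on $(b^*,\infty)$, so $h$ is lower semicontinuous at $b^*$.

**Proposition 4.1.** $\limsup_{N\to\infty}N\big(V(x_0)-v_N(x_0)\big)\le C(x_0)$.

*Proof.* *Step 1.* Suppose that $x_0\le b^*$. By the second inequality in (3.1), it suffices to treat $x_0=b^*$. Put $e_n=1-v_n(b^*)/V(b^*)\ge0$.

When a large number $n$ of harvests remain, take the amount $2\ell/n$. We have
$$\frac{\psi(b^*-2\ell/n)}{\psi(b^*)}=1-\frac2n-\varepsilon_n,\qquad\varepsilon_n=\frac{D(b^*,b^*-2\ell/n)}{V(b^*)}\ge0,$$
and $n^2\varepsilon_n\to2\kappa^*$ by Taylor's formula. The inequalities (3.1) give $e_n\le\varepsilon_n+(1-2/n)e_{n-1}$, that is,
$$n(n-1)e_n\le(n-1)(n-2)e_{n-1}+n(n-1)\varepsilon_n .$$
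Summing over $n$ yields $\limsup ne_n\le2\kappa^*$.

*Step 2.* Suppose that $x_0>b^*$. By (3.1),
$$V(x)-v_n(x)\le D(x,y)+V(y)-v_{n-1}(y).$$
Take a partition $b^*=z_0<z_1<\dots<z_k=x_0$. If $[z_{j-1},z_j]$ is crossed in $n$ equal harvests, their values of $D$ add up to at most $\beta_j^2/n$, where
$$\beta_1=\sqrt{(z_1-b^*)f(b^*)},\qquad\beta_j=(z_j-z_{j-1})\max_{[z_{j-1},z_j]}h\quad(j\ge2).$$
Put $\beta_0=\sqrt{C(b^*)}$, and let $\alpha_0,\dots,\alpha_k$ be positive with sum $1$. Use $\lfloor\alpha_jN\rfloor$ harvests on the $j$th interval, and keep $\lfloor\alpha_0N\rfloor$ for Step 1. The upper limit in the proposition is then at most $\sum_j\beta_j^2/\alpha_j$. The infimum of this sum over the $\alpha_j$ is $(\sum_j\beta_j)^2$. Refine the partition of $[z_1,x_0]$, and then let $z_1\downarrow b^*$. ∎

The reverse bound must cover all policies in $\mathcal A_N$, including those that wait above $b^*$ or harvest below it. We obtain it from Lemma 3.2 with functions of the form $U_n=V-w^2/(k+n)$.

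**Proposition 4.2.** *If $b^*$ is the only maximizer of $f/\psi'$, then*
$$\liminf_{N\to\infty}N\big(V(x_0)-V_N(x_0)\big)\ge C(x_0).$$

*Proof.* We may assume that $C(x_0)>0$.

*Step 1.* We construct a continuous nondecreasing function $w\ge0$, with $w(x_0)^2$ arbitrarily close to $C(x_0)$, and constants $\alpha\ge0$, $0<\delta<b^*/2$ and $0<\varepsilon<V(b^*-2\delta)$, such that

- $w^2=\alpha(c^*\psi-\varepsilon)^+$ on $[0,b^*+\delta]$;
- $w$ is $C^2$ on $[b^*-2\delta,\infty)$ and is eventually constant;
- $w'<h$ on $F_1:=F\cap[b^*-\delta,\infty)$, where $F$ is the support of the measure $dw$.

If $\kappa^*=0$, take $\alpha=0$. If $\kappa^*>0$, take $0<\alpha<2\kappa^*$. In the latter case, as $\varepsilon\downarrow0$, the derivative of $\sqrt{\alpha(c^*\psi-\varepsilon)}$ at $b^*$ tends to
$$\sqrt{\alpha/(2\kappa^*)}\;h(b^*)<h(b^*).$$
Choose $\varepsilon$ small and then $\delta$ small. By the lower semicontinuity of $h$, this derivative is less than $h$ throughout $[b^*-2\delta,b^*+2\delta]$.

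In either case, continue $w'$ beyond $b^*+\delta$ as a nonnegative $C^1$ function that vanishes for large $x$ and is less than $h$ on its support. Since $h$ is continuous there, the continuation can approximate $h$ in $L^1$ on any given bounded interval. Taking $\alpha$ close to $2\kappa^*$ and $\varepsilon,\delta$ small makes $w(x_0)^2$ as close to $C(x_0)$ as desired. Note that $F$ is a compact subset of $(0,\infty)$.

*Step 2.* We show that $V-w^2/k$ is a supersolution for all large $k$. The following computation is taken from the proof of [15, Lemma 3.3]. Fix $x>b^*$ and put $c=f(x)/\psi'(x)$. Condition 2 gives $f'(x)\le c\psi''(x)$ and $V(x)\ge c^*\psi(b^*)+c(\psi(x)-\psi(b^*))$. Therefore
$$(A-r)V(x)\le-r\psi(b^*)\left(c^*-\frac{f(x)}{\psi'(x)}\right).$$
By condition 2 and the uniqueness of the maximizer, the right side is at most a negative constant on $[b^*+\delta,\infty)$. On that interval $(A-r)w^2$ is bounded, so $(A-r)(V-w^2/k)\le0$ there for large $k$.

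On $(0,b^*+\delta)$, we have $(A-r)V\le0\le(A-r)w^2$ almost everywhere. The derivative $V'$ is locally absolutely continuous, and the only possible jump of $(w^2)'$ is upward. Finally, $w$ is bounded and vanishes near $0$, so $V-w^2/k\ge0$ for large $k$.

*Step 3.* We claim that there is $M<\infty$ such that, whenever $0\le y<x$,
$$w(x)-w(y)\le\sqrt{D(x,y)}\qquad\text{or}\qquad w(x)^2-w(y)^2\le M\,D(x,y). \tag{4.1}$$
This is trivial if $[y,x]$ misses $F$.

Each point of $F_1$ has a neighborhood on which $\sup w'<\inf h$, because $w'$ is continuous and $h$ is lower semicontinuous. By compactness, there is a positive $\eta<\frac12\min(\delta,\min F)$ such that $\sup w'<\inf h$ on every interval of length at most $\eta$ that meets $F_1$. Three cases remain.

Suppose that $x-y\le\eta$ and that $[y,x]$ meets $F_1$. Then $h>0$ on $[y,x]$, so $-V''=2h^2$ almost everywhere there. Since $f(x)\le V'(x)$,
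$$D(x,y)\ge\int_y^x\big(V'(z)-V'(x)\big)\,dz\ge(x-y)^2\inf_{[y,x]}h^2>\big(w(x)-w(y)\big)^2 .$$

Suppose that $x-y\le\eta$ and that $[y,x]$ meets $F\setminus F_1$. Then $[y,x]$ lies in the fixed interval $[\frac12\min F,\ b^*-\delta/2]$. On that interval $V'-f$ has a positive minimum and $w^2$ is Lipschitz. Since $D(x,y)\ge\int_y^x(V'-f)$, the second inequality in (4.1) holds with a uniform constant.

In both of these cases $D(x,y)>0$. By compactness, $D$ therefore has a positive minimum over the intervals of length exactly $\eta$ that meet $F$. Every longer interval that meets $F$ contains one of these. As $w$ is bounded, the second inequality in (4.1) holds for the longer intervals as well, after enlarging $M$.

*Step 4.* For $j\ge\max(M,1)$, either inequality in (4.1) implies
$$\frac{w(x)^2}{j+1}\le\frac{w(y)^2}{j}+D(x,y).$$
This is immediate for the second inequality. For the first, it follows from the Cauchy–Schwarz inequality in the form $(a+d)^2\le(j+1)(a^2/j+d^2)$.

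For a sufficiently large fixed $k$, the functions $U_n=V-w^2/(k+n)$ are therefore supersolutions satisfying (3.2). Lemma 3.2 gives
$$V(x_0)-V_N(x_0)\ge\frac{w(x_0)^2}{N+k}\qquad\text{for all }N .$$
Multiply by $N$, let $N\to\infty$, and then let $w(x_0)^2\to C(x_0)$. ∎

Since $v_N\le V_N$, Propositions 4.1 and 4.2 prove Theorem 2.2.
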